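# NP-hard sampling on a benign landscape: a computational threshold for the generalized Rayleigh quotient

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Rayleigh quotient of two $d\times d$ matrices $(A,B)$ is the objective behind discriminant analysis, canonical correlation analysis and reduced-rank regression. It has no spurious local maximum, and one eigendecomposition maximizes it. We ask whether its Gibbs distribution on $k$-dimensional subspaces can be sampled in polynomial time at every temperature. The answer depends on the condition number $\kappa$ of $B$, and we determine the critical exponent. If $\kappa\le 1+\frac14 d^{-1/2}$, the Poincaré constant is at most $2$ for every $A$ and $k$, and a Metropolis algorithm mixes in polynomial time. For any fixed $\eta>0$, allowing $\kappa\le 1+d^{-1/2+\eta}$ makes even very crude sampling NP-hard. As an application, we show that Bayesian inference is NP-hard in linear neural networks of any fixed depth at least two, with square loss and standard Gaussian priors. This holds on instances where a singular value decomposition nearly maximizes the posterior density.

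## 1 Introduction

Several non-convex objectives in machine learning have a benign landscape, meaning that every local optimum is global. The classical examples are the generalized Rayleigh quotient ([1]) and the square loss of a linear neural network ([2, 16]). Bayesian procedures require samples from the associated Gibbs distribution. Which non-convex objectives of statistical interest can be sampled in polynomial time was asked in ([17]), and again in ([10]), where the regime of arbitrary rank and arbitrary temperature is singled out.

The known results for such objectives point toward tractability. At sufficiently low temperature, Langevin dynamics mixes rapidly near the minimizers of matrix factorization losses ([17]). It also does so for strict-saddle objectives on manifolds, under non-degeneracy conditions ([15, 5]). For the ordinary Rayleigh quotient, where $B=I$, there are polynomial-time samplers at every temperature in rank one ([10]), and in every rank over the complex numbers ([14]). Sharper rank-one bounds hold for spiked matrices ([11]). For linear networks with a scalar output, exact formulas for the noiseless posterior are available ([12]).

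On the negative side, there are functions that are easy to optimize and NP-hard to sample ([20]), but they are constructed for that purpose from combinatorial problems. Quadratic optimization over subspaces is NP-hard ([13]), but there the difficulty is already present in the landscape. To our knowledge, the complexity of sampling was open for both classical examples.

We settle it for both. Sampling from the Gibbs distribution of the generalized Rayleigh quotient is NP-hard even when $B$ is within $d^{-1/2+\eta}$ of the identity (Theorem 1). The exponent $1/2$ is exact: below it we prove a Poincaré inequality whose constant does not depend on the dimension, rank, temperature or eigengap (Theorem 2). The reduction extends to deep linear networks, where approximating the posterior mean prediction to within the noise level is also NP-hard (Theorem 4).

The hardness comes from entropy. Fluctuations in directions that carry no signal contribute a determinant to the law of the remaining directions. We cancel the first-order part of its logarithm against the objective, and use the second-order part to encode a maximum cut problem.

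Section 2 defines the distribution and states both sides of the threshold. Section 3 gives the sampling algorithm, and Section 4 treats linear networks. All proofs are in the appendix.

## 2 Gibbs distributions built on a generalized Rayleigh quotient

Let $1\le k<d$. Let $\mathsf{Gr}$ be the set of $k$-dimensional subspaces of $\mathbb R^d$, with uniform distribution $\sigma$. We identify a full-rank matrix $V\in\mathbb R^{d\times k}$ with its column span, and write $P_V$ for the orthogonal projector onto that span. The following assumption is in force throughout.

**H1.** *The matrices $A,B\in\mathbb R^{d\times d}$ are symmetric, and $B$ is positive definite with largest eigenvalue $1$ and smallest eigenvalue $1/\kappa$.*

The generalized Rayleigh quotient and its Gibbs distribution are
$$
\mathsf R(V)=\mathsf{Tr}\big[(V^\top BV)^{-1}V^\top AV\big],\qquad \Pi(\mathrm dV)\propto e^{\mathsf R(V)}\,\sigma(\mathrm dV). \tag{1}
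$$

**Remark.** The normalization in H1 costs nothing, since $A$ and $B$ can be divided by a common constant. The inverse temperature is absorbed into $A$. The distribution $\Pi$ is the law of the span of $V$ when $\mathsf R$ serves as a log-likelihood and the entries of $V$ have i.i.d. centered Gaussian priors. This use of the quotient, with $k=1$ and a sparse prior, appears in ([21]).

For a smooth function $f$ on $\mathsf{Gr}$, let $|\nabla f|$ be the Frobenius norm of the Euclidean gradient of $V\mapsto f(V)$ at an orthonormal basis. The Poincaré constant $C_{\mathsf P}(\Pi)$ is the smallest $C$ such that $\mathrm{Var}_\Pi(f)\le C\int|\nabla f|^2\,\mathrm d\Pi$ for all such $f$. It is the relaxation time of Langevin dynamics.

### 2.1 Whitening

Set
$$
M=B^{-1/2}AB^{-1/2},\qquad \Lambda=\max\{1,\ \lambda_{\max}(M)-\lambda_{\min}(M)\}.
$$
If $W$ is an orthonormal basis of the span of $B^{1/2}V$, then $\mathsf R(V)=\mathsf{Tr}(MP_W)$. So $\mathsf R$ is the objective of principal component analysis, up to a diffeomorphism. In particular, all its local maxima are global ([1]).

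This change of variables does not preserve $\sigma$. When $V\sim\sigma$, the span of $W$ has density $\det(B)^{-k/2}\det(W^\top B^{-1}W)^{-d/2}$ with respect to $\sigma$ ([6, Section 2.4]). For $s>0$, define
$$
\nu_s(\mathrm dW)\propto e^{\mathsf{Tr}(MP_W)}\det(W^\top B^{-1}W)^{-s/2}\,\sigma(\mathrm dW). \tag{2}
$$
Then $V\sim\Pi$ if and only if $W\sim\nu_d$.

### 2.2 Hardness of sampling

We rule out a very weak form of sampling.

**Definition.** A randomized algorithm *weakly samples* a distribution $\pi$ on $\mathsf{Gr}$ if its output $\widehat P\in\mathbb Q^{d\times d}$ can be coupled with $V\sim\pi$ so that $\|\widehat P-P_V\|_{\mathsf{op}}\le 1/4$ with probability at least $1/d$.

After rounding, a sampler with total variation error at most $1-1/d$ is a weak sampler. So is a sampler whose projector has Wasserstein error at most $1/10$ in operator norm.

**Theorem 1.** *Fix $\eta>0$. Consider the instances $(A,B,k)$ with rational entries that satisfy H1 and*
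$$
\kappa\le 1+d^{-1/2+\eta},\qquad \Lambda\le d^4 .
$$

1. *Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm weakly samples $\Pi$ on all these instances.*
2. *There is $c=c(\eta)>0$ such that, for infinitely many $d$, one of these instances has $C_{\mathsf P}(\Pi)\ge\exp(d^c)$.*

*Proof.* See Section A.1. ∎

To see the mechanism, write $B^{-1}=I+\epsilon\,\mathrm{diag}(c_i)$ and expand the determinant in (2). Up to a constant and third-order terms, the log-density at $P=P_W$ is
$$
(\text{a linear function of }P)\;-\;\frac{d\epsilon^2}{4}\sum_{i<j}(c_i-c_j)^2P_{ij}^2 .
$$
The linear function can be chosen freely through $A$. We use it to confine the subspace to a small block of coordinates. When $d\epsilon^2$ is large, the quadratic term forces $P$ to be nearly diagonal, so $P$ encodes a partition of that block.

Near a diagonal projector, $P_{ij}$ can move to first order only if $i$ and $j$ lie on opposite sides of the partition. A small reward on $P_{ij}$ therefore pays only when the pair $\{i,j\}$ is cut. Second-order gadgets of this kind are familiar from the complexity of interacting electrons ([19]).

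### 2.3 A Poincaré inequality below the threshold

The expansion suggests that the determinant is harmless when $d\epsilon^2$ is small, which leads to our second assumption.

**H2.** *The condition number satisfies $\kappa\le 1+\dfrac{1}{4\sqrt d}$.*

**Theorem 2.** *Assume H1–H2. Then $C_{\mathsf P}(\Pi)\le 2$.*

*Proof.* See Section A.2. ∎

No condition is placed on $A$ or $k$. A bounded-perturbation argument does not suffice, because under H2 the nonlinear part of the log-density can still vary by an amount of order $k$. We instead write the determinant as a Gaussian integral and show that the auxiliary variable is strongly log-concave on a large convex set. This follows the approach to spin systems in ([3]).

**Remark.** If $B$ is proportional to the sample covariance matrix of $n$ standard Gaussian vectors, then H2 holds with high probability once $n\ge c_0d^2$, for an absolute constant $c_0$ ([7]). For a general $B$, the determinant can be removed by changing the prior: if the columns of $V$ have prior $\mathbf N(0,B^{-1})$, whitening leads to the case $\kappa=1$.

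## 3 Computation using a Metropolis algorithm

Set $\rho=1/(3\sqrt k\,\Lambda)$. Let $\Xi\in\mathbb R^{d\times k}$ have density proportional to $(1-\|\Xi\|_{\mathsf F}^2)_+^2$. It can be generated as the first $dk$ coordinates of a uniform unit vector in $\mathbb R^{dk+6}$.

The algorithm starts from $V\sim\sigma$. At each iteration it stays in place with probability $1/2$. Otherwise it takes an orthonormal basis $V$ of the current subspace, proposes $V'=V+\rho\,\Xi$, and accepts with probability $\min\{1,e^{\mathsf R(V')-\mathsf R(V)}\}$. One iteration costs $O(d^2k)$ operations on real numbers.

**Proposition 3.** *Assume H1–H2, and let $\tau\in(0,1)$. The law of the chain is within $\tau$ of $\Pi$ in total variation once the number of iterations is at least*
$$
2400\,dk^2\Lambda^2\big(k\Lambda+\log(1/\tau)\big).
$$

*Proof.* See Section A.3. ∎

This bound is polynomial in $d$ on the class $\Lambda\le d^4$ of Theorem 1. Thus, for large $d$ and $\kappa\le1+d^{-\alpha}$, sampling takes polynomial time if $\alpha>1/2$ and is NP-hard if $\alpha<1/2$.

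## 4 Posterior inference in deep linear networks

Fix a depth $\ell\ge2$. Consider the network $x\mapsto UV^\top x$, where
$$
V=V_1\cdots V_{\ell-1},\qquad V_1,\dots,V_{\ell-2}\in\mathbb R^{d\times d},\quad V_{\ell-1}\in\mathbb R^{d\times k},\quad U\in\mathbb R^{m\times k}.
$$
Given inputs $X\in\mathbb R^{d\times n}$ and outputs $Y\in\mathbb R^{m\times n}$, unit noise and standard Gaussian priors give the posterior density
$$
p(U,V_1,\dots,V_{\ell-1})\propto\exp\Big(-\tfrac12\|Y-UV^\top X\|_{\mathsf F}^2-\tfrac12\|U\|_{\mathsf F}^2-\tfrac12\sum_j\|V_j\|_{\mathsf F}^2\Big). \tag{3}
$$
When $X$ and $Y$ have full row rank, every local minimum of the training loss is global ([16]).

**Theorem 4.** *Fix $\ell\ge2$ and $\eta>0$. There is a family of instances $(X,Y,k)$ with the following properties. The matrices $X,Y$ are rational, have full row rank and have operator norm at most $d^4$. The condition number of $XX^\top$ is at most $1+d^{-1/2+\eta}$. Moreover:*

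1. *Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm weakly samples the posterior law of the span of $V$.*
2. *It is NP-hard to approximate the posterior mean prediction $\mathbb E[UV^\top X]$ with error at most $1$ in each entry.*
3. *A balanced factorization of the rank-$k$ least squares solution has posterior density at least $\frac12\max p$.*

*Proof.* See Section A.4. ∎

The data are fully observed and the inputs are almost white. The difficulty comes from the determinant produced by integrating over the weights, which has no counterpart in the training loss.

## 5 Conclusion

A benign landscape does not make sampling tractable, even for the generalized eigenvalue problem and for linear networks. For the generalized Rayleigh quotient, the transition occurs at $\kappa-1=d^{-1/2+o(1)}$.

Our lower bounds are worst-case statements, and their rank $k$ grows as a small power of $d$. We have not located the transition inside the window $d^{-1/2+o(1)}$. For networks we prove only the lower bound, and a matching algorithm for whitened inputs is left open.

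## A Proofs

We first record three facts about gradients. A function on $\mathsf{Gr}$ satisfies $f(VR)=f(V)$ for every invertible $R$. So its Euclidean gradient at a full-rank $V$ has norm at most $|\nabla f|(V)/s_{\min}(V)$, where $s_{\min}$ is the smallest singular value. By the chain rule,
$$
|\nabla(f\circ B^{\pm1/2})|\le\sqrt\kappa\,|\nabla f|\circ B^{\pm1/2}. \tag{4}
$$
Finally, for symmetric $N$, the function $\mathsf{Tr}(NP_V)$ has gradient $2(I-P_V)NV$ at an orthonormal $V$. Hence
$$
|\nabla\,\mathsf{Tr}(NP)|\le\min\Big\{\sqrt2\,\|N\|_{\mathsf F},\ \sqrt k\,\big(\lambda_{\max}(N)-\lambda_{\min}(N)\big)\Big\}. \tag{5}
$$

### A.1 Proof of Theorem 1

Computing the size of a maximum cut of an unweighted graph is NP-hard ([9]). Take a graph on $k$ vertices, add $k$ isolated vertices, and set $m=2k$. Some maximum cut then has exactly $k$ vertices on each side.

Let $(w_{ij})$ be the adjacency matrix and $w=(w_{ij})_{i<j}$. The number of edges is $\|w\|_2^2\le m^2/8$. Let $\mathsf{opt}$ be the size of a maximum cut, and let $u_\star=\|w\|_2^2-\mathsf{opt}$.

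Fix an integer $r\ge\max\{40,7/\eta\}$. All estimates below are for $m$ larger than a constant depending on $r$, which can be arranged by padding the graph. Set
$$
d=m^{2r},\qquad \epsilon=m^{12-r},\qquad \delta=m^{-8},\qquad c_i=i+\epsilon i^2/4\quad(1\le i\le m).
$$
Then $c_m\le2m$, and $1\le c_j-c_i\le m$ for $i<j$. Let $C=\mathrm{diag}(c_1,\dots,c_m)$ and $\Gamma_{ij}=|c_i-c_j|w_{ij}$. For $s\in\{d,d-m\}$, define
$$
K=\frac{s\epsilon}{2}C-\frac{s\epsilon^2}{4}\big(C^2-\delta\Gamma\big),\qquad Y_0=d^2I_m+d^{-2}K,\qquad Y=[\,Y_0\ \ 0\,]\in\mathbb R^{m\times d},
$$
$$
B^{-1}=(I_m+\epsilon C)\oplus I_{d-m},\qquad M=\tfrac12Y^\top Y,\qquad A=B^{1/2}MB^{1/2}. \tag{6}
$$
Since $1+\epsilon c_i=(1+\epsilon i/2)^2$, these matrices and $B^{1/2}$ are rational, and they can be computed in polynomial time. We have $\|K\|_{\mathsf{op}}\le d/4$, so $\Lambda\le d^4$. Also
$$
\kappa\le1+2m^{13-r}\le1+d^{-1/2+7/r}\le 1+d^{-1/2+\eta}.
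$$

Let $W$ be an orthonormal basis of the span of $B^{1/2}V$. Every unit vector in the span of $W$ lies within $\|B^{-1/2}-I\|_{\mathsf{op}}$ of the span of $V$. The two spans have the same dimension, so
$$
\|P_V-P_W\|_{\mathsf{op}}\le\epsilon m/2\le1/m. \tag{7}
$$

Take $s=d$ and $V\sim\Pi$, so that $W\sim\nu_d$. By Lemma 5 below and (7), with probability at least $1-e^{-m^4}$ there is a maximum cut $\mathcal I\subseteq\{1,\dots,m\}$ such that
$$
\max_{i\le m}\big|(P_V)_{ii}-\mathbf 1_{\mathcal I}(i)\big|\le2/m. \tag{8}
$$

If $\widehat P$ is the output of a weak sampler, then $\{i\le m:\widehat P_{ii}\ge1/2\}$ is a maximum cut with probability at least $1/d-e^{-m^4}\ge1/(2d)$. The best cut from $2d$ independent runs is therefore maximum with probability at least $1/2$. Its size never exceeds $\mathsf{opt}$, so the error is one-sided. A polynomial-time weak sampler would thus give $\mathsf{NP}=\mathsf{RP}$.

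For part 2, take the graph with no edges. Let $\phi$ be smooth, equal to $0$ on $[0,1/4]$ and to $1$ on $[3/4,1]$, with $|\phi'|\le3$. Set $f(V)=\phi((P_V)_{11})$. By (5) and (8), $\int|\nabla f|^2\mathrm d\Pi\le18e^{-m^4}$. By the second part of Lemma 5 and (7),
$$
\mathrm{Var}_\Pi(f)\ge\Pi(f=0)\,\Pi(f=1)\ge e^{-4m^3}.
$$
Hence $C_{\mathsf P}(\Pi)\ge e^m=\exp(d^{1/(2r)})$. ∎

It remains to show that $\nu_s$ concentrates near maximum cuts. For an $m\times m$ matrix $S$, define
$$
x(S)=\Big(\frac{(c_j-c_i)S_{ij}}{\delta}\Big)_{i<j},\qquad \mathcal E(S)=\|x(S)-w\|_2^2,\qquad T(S)=\langle w,x(S)\rangle .
$$
The map $T$ is linear, and
$$
|T(S)|\le m^{11}\max_{i,j}|S_{ij}|. \tag{9}
$$

**Lemma 5.** *Let $s\in\{d,d-m\}$, let $B$ and $M$ be given by (6), and let $W\sim\nu_s$. Let $S$ be the upper left $m\times m$ block of $P_W$.*

1. *With probability at least $1-e^{-m^4}$, we have $|T(S)-\mathsf{opt}|\le1/10$, and there is a maximum cut $\mathcal I$ with $\max_i|S_{ii}-\mathbf 1_{\mathcal I}(i)|\le1/m$.*
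2. *If the graph has no edges, each of the events $\{S_{11}\le1/m\}$ and $\{S_{11}\ge1-1/m\}$ has probability at least $e^{-2m^3}$.*

*Proof.* **Step 1: the last $d-m$ coordinates.** We regard (2) as a density with respect to the uniform law on orthonormal $d\times k$ matrices, and write
$$
W=\begin{pmatrix}Q(I_k-Z^\top Z)^{1/2}\\ Z\end{pmatrix},\qquad P=QQ^\top .
$$
Under the uniform law, $Q$ is a uniform orthonormal $m\times k$ matrix independent of $Z$. The density of $Z$ is proportional to $\det(I_k-Z^\top Z)^{(m-k-1)/2}$ on $\{\|Z\|_{\mathsf{op}}<1\}$ ([8, Chapter 7]).

Since $m\ge k+1$, this density does not increase along rays from the origin. Let $\zeta(t)=\mathbb E\,e^{-t\|Z\|_{\mathsf F}^2}$ under the uniform law. Rescaling $Z$ gives
$$
\zeta(t)\le(t'/t)^{dk/2}\,\zeta(t'),\qquad 0<t<t'. \tag{10}
$$

Put $a=d^4/2$ and $K'=K+K^2/(2d^4)$, so that $M=(aI_m+K')\oplus0$. Since $\mathsf{Tr}(S)=k-\|Z\|_{\mathsf F}^2$, the density in (2) is proportional to $\exp(h(S)-a\|Z\|_{\mathsf F}^2)$, where
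$$
h(S)=\mathsf{Tr}(K'S)-\frac s2\log\det\big(I_m+\epsilon C^{1/2}SC^{1/2}\big).
$$
On positive semidefinite matrices, the gradient of $h$ has operator norm at most $\|K'\|_{\mathsf{op}}+s\epsilon m\le d$. The matrix $P-S=QZ^\top ZQ^\top$ is positive semidefinite with trace $\|Z\|_{\mathsf F}^2$. Therefore $|h(S)-h(P)|\le d\|Z\|_{\mathsf F}^2$.

By (10), $\zeta(a-d)\le2\zeta(a+d)$. Hence, for every measurable set $\mathcal A$ of projectors,
$$
\frac12\,\frac{\int_{\mathcal A}e^{h(P)}\mathrm dP}{\int e^{h(P)}\mathrm dP}\le\nu_s(P\in\mathcal A)\le2\,\frac{\int_{\mathcal A}e^{h(P)}\mathrm dP}{\int e^{h(P)}\mathrm dP}, \tag{11}
$$
where $\mathrm dP$ is the uniform law on rank-$k$ projectors of $\mathbb R^m$. Similarly, Markov's inequality applied to $e^{a\|Z\|_{\mathsf F}^2/2}$ gives
$$
\nu_s\big(\|Z\|_{\mathsf F}^2>d^{-2}\big)\le e^{-d^2/4}\,\frac{\zeta(a/2-d)}{\zeta(a+d)}\le e^{-d^2/4}\,3^{dk/2}\le e^{-d}. \tag{12}
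$$

**Step 2: expansion of $h$.** We have $\det(I_m+\epsilon C^{1/2}PC^{1/2})=\det(I_k+\epsilon Q^\top CQ)$. The inequality $|\log(1+y)-y+y^2/2|\le y^3/3$, valid for $y\ge0$, yields
$$
\Big|h(P)-\mathsf{Tr}(KP)+\frac{s\epsilon}2\mathsf{Tr}(CP)-\frac{s\epsilon^2}4\mathsf{Tr}(CPCP)\Big|\le\frac{k}{d^2}+\frac{sk(2\epsilon m)^3}{6}\le\frac k{d^2}+\frac23m^{40-r}\le1 .
$$
Because $P^2=P$,
$$
\mathsf{Tr}(C^2P)-\mathsf{Tr}(CPCP)=\sum_{i<j}(c_j-c_i)^2P_{ij}^2=\delta^2\|x(P)\|_2^2 .
$$
Also $\mathsf{Tr}(\Gamma P)=2\delta\langle w,x(P)\rangle$. Substituting the definition of $K$, we obtain
$$
\big|h(P)-\gamma\big(\|w\|_2^2-\mathcal E(P)\big)\big|\le1,\qquad \gamma=\frac{s\epsilon^2\delta^2}{4}\in\Big[\frac{m^8}8,\frac{m^8}4\Big]. \tag{13}
$$

**Step 3: concentration.** Orthonormal $m\times k$ matrices lie in a Euclidean ball of radius $\sqrt k$. They therefore have a $(\delta^2/2)$-net of size at most $(1+4\sqrt k/\delta^2)^{mk}\le e^{m^3}$. By invariance, all balls of this radius have the same uniform measure. The map $Q\mapsto QQ^\top$ is $2$-Lipschitz, so for every rank-$k$ projector $P_0$,
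$$
\int\mathbf 1\{\|P-P_0\|_{\mathsf F}\le\delta^2\}\,\mathrm dP\ge e^{-m^3}. \tag{14}
$$
Take for $P_0$ the projector $P_\star$ of Lemma 6 below. Then (11), (13) and (14) give
$$
\nu_s\big(\mathcal E(P)>u_\star+2m^{-3}\big)\le2\exp\big(2+m^3-\gamma m^{-3}\big)\le\tfrac12e^{-m^4}.
$$
Outside this event and the event in (12), the second part of Lemma 6 applies to $P$, and $\|S-P\|_{\mathsf{op}}\le d^{-2}$. Together with (9), this proves part 1.

Now suppose that $w=0$, and let $P_0$ be any diagonal projector of rank $k$. On the ball in (14) we have $\gamma\mathcal E(P)\le\gamma m^2\delta^2\le1$, while $\mathcal E\ge0$ everywhere. By (11)–(14), the probability that $\|S-P_0\|_{\mathsf{op}}\le\delta^2+d^{-2}$ is at least
$$
\tfrac12e^{-3-m^3}-e^{-d}\ge e^{-2m^3}.
$$
Choosing $(P_0)_{11}$ equal to $0$ and then to $1$ proves part 2. ∎

The next lemma links the energy $\mathcal E$ to the cuts of the graph.

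**Lemma 6.** *Let $P$ range over the rank-$k$ orthogonal projectors of $\mathbb R^m$.*

1. *There is such a projector $P_\star$ with $\mathcal E(P)\le u_\star+m^{-3}$ whenever $\|P-P_\star\|_{\mathsf F}\le\delta^2$.*
2. *If $\mathcal E(P)\le u_\star+2m^{-3}$, then $\mathcal I=\{i:P_{ii}\ge1/2\}$ is a maximum cut, $\max_i|P_{ii}-\mathbf 1_{\mathcal I}(i)|\le2m^{-14}$, and $|T(P)-\mathsf{opt}|\le1/20$.*

*Proof.* For part 1, let $\mathcal I$ be a maximum cut with $|\mathcal I|=k$, and let $P_0=\mathrm{diag}(\mathbf 1_{\mathcal I})$. Define an antisymmetric matrix $\Omega$ by
$$
\Omega_{ij}=\frac{\delta\,w_{ij}\,(\mathbf 1_{\mathcal I}(j)-\mathbf 1_{\mathcal I}(i))}{|c_i-c_j|}\qquad(i\ne j),
$$
and set $P_\star=e^\Omega P_0e^{-\Omega}$. The vector $x^0=x(P_0+[\Omega,P_0])$ is the indicator of the cut edges, so $\|x^0-w\|_2^2=u_\star$. By Taylor's formula,
$$
\|P_\star-P_0-[\Omega,P_0]\|_{\mathsf F}\le\tfrac12\|[\Omega,[\Omega,P_0]]\|_{\mathsf F}\le\|\Omega\|_{\mathsf F}^2\le\delta^2m^2/4 .
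$$
If $\|P-P_\star\|_{\mathsf F}\le\delta^2$, it follows that
$$
\|x(P)-x^0\|_2\le\frac m\delta\Big(\frac{\delta^2m^2}4+\delta^2\Big)\le m^{-5}.
$$
Hence $\mathcal E(P)\le(\sqrt{u_\star}+m^{-5})^2\le u_\star+m^{-3}$.

For part 2, write $x=x(P)$. We have $\|x\|_2\le\|w\|_2+\sqrt{\mathcal E(P)}\le m$. The diagonal entries of $P^2=P$ give
$$
P_{ii}(1-P_{ii})=\sum_{l\ne i}P_{il}^2\le\delta^2\|x\|_2^2\le m^{-14}.
$$
Thus $|P_{ii}-\mathbf 1_{\mathcal I}(i)|\le2m^{-14}$. The off-diagonal entries of $P^2=P$ give
$$
P_{ij}(1-P_{ii}-P_{jj})=\sum_{l\ne i,j}P_{il}P_{lj},
$$
and the right side is at most $m^{-14}$ in absolute value, by Cauchy–Schwarz. If $i$ and $j$ lie on the same side of $\mathcal I$, then $|1-P_{ii}-P_{jj}|\ge1/2$. For such pairs,
$$
|x_{ij}|\le2m^{-14}\cdot m/\delta=2m^{-5}.
$$

Let $u\ge u_\star$ be the number of edges not cut by $\mathcal I$. Each contributes at least $1-4m^{-5}$ to $\mathcal E(P)$, and $u\le m^2/8$. Therefore
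$$
(u-u_\star)+\sum_{\text{cut edges}}(x_{ij}-1)^2\le3m^{-3}.
$$
Since $u-u_\star$ is a nonnegative integer, it is zero, and $\mathcal I$ is a maximum cut. Finally, by Cauchy–Schwarz,
$$
|T(P)-\mathsf{opt}|\le2m^{-5}u+m\sqrt{3m^{-3}}\le1/20. \qquad∎
$$

### A.2 Proof of Theorem 2

For symmetric $N$, let $\mu_N(\mathrm dW)=\mathcal Z(N)^{-1}e^{\mathsf{Tr}(NP_W)}\sigma(\mathrm dW)$. Lemma 7 below shows that $C_{\mathsf P}(\mu_N)\le1/4$. Applying (5) to the symmetric part of an arbitrary square matrix $F$, we get
$$
\mathrm{Var}_{\mu_N}\big(\mathsf{Tr}(FP)\big)\le\tfrac12\|F\|_{\mathsf F}^2 . \tag{15}
$$

Write $B^{-1}=I+J^2$ with $J$ symmetric, so that $\|J\|_{\mathsf{op}}^2=\kappa-1$. Let $G_0$ be a $d\times d$ standard Gaussian matrix. With $P=P_W$,
$$
\det(W^\top B^{-1}W)^{-d/2}=\det(I_d+JPJ)^{-d/2}=\mathbb E\exp\big(-\tfrac12\mathsf{Tr}(PJG_0G_0^\top J)\big).
$$
So $\nu_d$ is the first marginal of the law proportional to
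$$
\exp\big(\mathsf{Tr}(N_GP)-\tfrac12\|G\|_{\mathsf F}^2\big)\,\sigma(\mathrm dW)\,\mathrm dG,\qquad N_G=M-\tfrac12JGG^\top J .
$$

Let $\mathcal K=\{G:\|G\|_{\mathsf{op}}\le4\sqrt d\}$, a convex set. Given $W$, the matrix $G$ has the law of $(I+JPJ)^{-1/2}G_0$. Since $\mathbb E\|G_0\|_{\mathsf{op}}\le2\sqrt d$ ([7]), Markov's inequality shows that $q(W)=\mathbb P(G\in\mathcal K\mid W)$ lies in $[1/2,1]$.

We now condition the joint law on $G\in\mathcal K$. The first marginal becomes $\nu'=q\,\nu_d/\bar q$, where $\bar q=\int q\,\mathrm d\nu_d$. The law of $W$ given $G$ is still $\mu_{N_G}$. The density of $G$ on $\mathcal K$ is proportional to $\mathcal Z(N_G)e^{-\|G\|_{\mathsf F}^2/2}$.

For $G\in\mathcal K$ and a direction $\Delta$ with $\|\Delta\|_{\mathsf F}=1$, set $\psi=\mathsf{Tr}(PJ\Delta G^\top J)$. By (15) and H2,
$$
\mathrm{Var}(\psi\mid G)\le\tfrac12\|J\|_{\mathsf{op}}^4\|G\|_{\mathsf{op}}^2\le8d(\kappa-1)^2\le\tfrac12 . \tag{16}
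$$
The second derivative of $\log\mathcal Z(N_G)$ in the direction $\Delta$ is
$$
\mathrm{Var}(\psi\mid G)-\mathbb E\big[\mathsf{Tr}(PJ\Delta\Delta^\top J)\mid G\big]\le\tfrac12 .
$$
The law of $G$ is therefore $\frac12$-strongly log-concave on a convex set. By the Brascamp–Lieb inequality ([4]), its Poincaré constant is at most $2$.

Let $f$ be smooth on $\mathsf{Gr}$, and let $\bar f(G)=\mathbb E[f\mid G]$. The derivative of $\bar f$ in the direction $\Delta$ is $-\mathrm{Cov}(f,\psi\mid G)$. By (16), $\|\nabla\bar f(G)\|_{\mathsf F}^2\le\frac12\mathrm{Var}(f\mid G)$. Hence
$$
\mathrm{Var}_{\nu'}(f)=\mathbb E\,\mathrm{Var}(f\mid G)+\mathrm{Var}(\bar f)\le2\,\mathbb E\,\mathrm{Var}(f\mid G)\le\tfrac12\int|\nabla f|^2\,\mathrm d\nu' .
$$
Since $\nu_d\le2\bar q\,\nu'$ and $\bar q\,\nu'\le\nu_d$, we conclude that
$$
\mathrm{Var}_{\nu_d}(f)\le2\bar q\,\mathrm{Var}_{\nu'}(f)\le\int|\nabla f|^2\,\mathrm d\nu_d .
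$$
By (4), $C_{\mathsf P}(\Pi)\le\kappa\le2$. ∎

We now prove the bound for linear potentials. Identity (18) below is the infinitesimal form of the classical Möbius invariance of the $H^{1/2}$ seminorm on the circle (see [18]).

**Lemma 7.** *For every symmetric $N$, we have $C_{\mathsf P}(\mu_N)\le1/4$.*

*Proof.* For $i<j$, let $\mathcal X_{ij}$ denote differentiation along left multiplication by $\exp(t(e_ie_j^\top-e_je_i^\top))$. Then $|\nabla f|^2=\sum_{i<j}(\mathcal X_{ij}f)^2$. Viewing $f$ as a function of the projector $P$, the Langevin generator of $\mu_N$ is
$$
Lf=\sum_{i<j}\mathcal X_{ij}^2f+Df(P)[\xi(P)],\qquad \xi(P)=2(NP+PN-2PNP).
$$
It is elliptic and self-adjoint on a compact connected manifold. So it suffices to show that $\lambda\ge4$ whenever $Lf=-\lambda f$ with $f$ smooth, real and not constant.

Let $\omega=(\cos\theta,\sin\theta)^\top$ and $E_\theta=I_{k-1}\oplus\omega\omega^\top$. For an orthonormal matrix $O\in\mathbb R^{d\times(k+1)}$, put
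$$
P_\theta=OE_\theta O^\top,\qquad g(O,\theta)=f(P_\theta).
$$
Split $F=O^\top NO$ into blocks of sizes $k-1$ and $2$, and define
$$
\widetilde F=\begin{pmatrix}F_{11}&2F_{12}\\0&F_{22}\end{pmatrix},\qquad \chi(O)=2(NO-O\widetilde F).
$$
Since $\widetilde F+\widetilde F^\top=2F$, the vector field $\chi$ is tangent to the manifold of orthonormal matrices.

Let $b(\theta)=(\partial_\theta\omega)^\top F_{22}\,\omega$, which is a linear combination of $\cos2\theta$ and $\sin2\theta$. Using $F_{22}\omega=(\omega^\top F_{22}\omega)\omega+b\,\partial_\theta\omega$, block multiplication gives
$$
\widetilde FE_\theta+E_\theta\widetilde F^\top=2E_\theta FE_\theta+b\,\partial_\theta E_\theta .
$$
So the derivative of $P_\theta$ along $\chi$ is $\xi(P_\theta)-2b\,\partial_\theta P_\theta$. Set $\mathcal L=\sum_{i<j}\mathcal X_{ij}^2+\chi$, acting on the variable $O$. The eigenvalue equation becomes
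$$
\mathcal Lg+2b\,\partial_\theta g=-\lambda g. \tag{17}
$$

For real $\pi$-periodic functions $u=\sum_nu_ne^{2\mathrm in\theta}$ and $v=\sum_nv_ne^{2\mathrm in\theta}$, define
$$
\langle u,v\rangle_*=\mathrm{Re}\sum_{n\ge1}n\,u_n\bar v_n .
$$
Write $b=ze^{2\mathrm i\theta}+\bar ze^{-2\mathrm i\theta}$. The $n$-th Fourier coefficient of $b\,\partial_\theta u$ is $2\mathrm i\big(z(n-1)u_{n-1}+\bar z(n+1)u_{n+1}\big)$. With $y=z\sum_{n\ge1}n(n+1)u_n\bar u_{n+1}$, this gives
$$
\langle b\,\partial_\theta u,u\rangle_*=\mathrm{Re}\big(2\mathrm i(y+\bar y)\big)=0. \tag{18}
$$

Let $\Phi(O)=\|g(O,\cdot)\|_*^2$. By (17) and (18),
$$
\mathcal L\Phi=-2\lambda\Phi+2\sum_{i<j}\|\mathcal X_{ij}g\|_*^2 .
$$
Let $o_k,o_{k+1}$ be the last two columns of $O$, and let $\Omega=o_{k+1}o_k^\top-o_ko_{k+1}^\top$. Then $\partial_\theta g=\sum_{i<j}\Omega_{ij}\mathcal X_{ij}g$ and $\sum_{i<j}\Omega_{ij}^2=1$. By Cauchy–Schwarz,
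$$
\sum_{i<j}\|\mathcal X_{ij}g\|_*^2\ge\|\partial_\theta g\|_*^2\ge4\Phi .
$$
At a maximizer of $\Phi$ we have $\mathcal L\Phi\le0$. Hence $(4-\lambda)\max\Phi\le0$.

It remains to check that $\max\Phi>0$. Otherwise $f$ is constant on every curve $\theta\mapsto P_\theta$. Two subspaces that meet in dimension $k-1$ lie on such a curve, and any two subspaces are linked by exchanging one basis vector at a time. So $f$ would be constant, a contradiction. ∎

### A.3 Proof of Proposition 3

Let $\mathcal Q$ be the proposal kernel. If $V\sim\sigma$, the law of the pair $(V,V')$ is invariant under orthogonal maps. Any two $k$-dimensional subspaces can be exchanged by an orthogonal map, by reflecting in each of their principal planes. This law is therefore symmetric, and the Metropolis chain is reversible with respect to $\Pi$.

By (4) and (5), $|\nabla\mathsf R|\le\sqrt{2k}\,\Lambda$. Along the segment from $V$ to $V+\rho\Xi$, the smallest singular value is at least $1/2$. Hence $|\mathsf R(V')-\mathsf R(V)|\le2\rho\sqrt{2k}\,\Lambda\le1$. The Dirichlet form of the lazy chain is thus at least $\mathcal D(f)/(4e)$, where
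$$
\mathcal D(f)=\iint\big(f(V')-f(V)\big)^2\,\mathcal Q(V,\mathrm dV')\,\Pi(\mathrm dV).
$$

The score of $\Xi$ is $-4\Xi/(1-\|\Xi\|_{\mathsf F}^2)$. Since $\|\Xi\|_{\mathsf F}^2\sim\mathrm{Beta}(dk/2,3)$, the score has mean zero and covariance $2(dk+4)I\preceq6dk\,I$. For smooth $f$, integration by parts and Cauchy–Schwarz give
$$
|\nabla\mathcal Qf|^2(V)\le6dk\rho^{-2}\int\big(f(V')-f(V)\big)^2\mathcal Q(V,\mathrm dV').
$$
By Jensen's inequality and Theorem 2,
$$
\mathrm{Var}_\Pi(f)\le2\|f-\mathcal Qf\|_{L^2(\Pi)}^2+2\,\mathrm{Var}_\Pi(\mathcal Qf)\le\big(2+216\,dk^2\Lambda^2\big)\mathcal D(f).
$$
Smooth functions are dense in $L^2(\Pi)$, so the spectral gap is at least $1/(2400\,dk^2\Lambda^2)$.

The chain is lazy, and $\mathrm d\sigma/\mathrm d\Pi\le e^{k\Lambda}$. After $t$ iterations, the total variation distance is therefore at most $\exp\big(k\Lambda-t/(2400\,dk^2\Lambda^2)\big)$. ∎

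### A.4 Proof of Theorem 4

We use the construction (6) with $s=d-m$, and we also require $r\ge\ell$. Take $n=d$ and $X=d^4B^{1/2}$, with $Y$ as in Section A.1. The conditions on ranks, norms and the condition number hold by construction.

**Step 1: integrating out the last layer.** Let $F=X^\top V$. Let $W$ be an orthonormal basis of its span, which is the span of $B^{1/2}V$. Set
$$
N=F^\top F=d^8\,V^\top BV,\qquad H=F(I_k+N)^{-1}F^\top .
$$
Integrating (3) over $U$ shows that the posterior of $(V_1,\dots,V_{\ell-1})$ is the prior reweighted by
$$
\varphi=\det(I_k+N)^{-m/2}\,e^{\mathsf{Tr}(MH)}.
$$
The same Gaussian computation gives $\mathbb E[UV^\top X\mid V]=YH$.

We compare the posterior with the law $\bar p$ obtained by reweighting the prior by
$$
\bar\varphi=\det(N)^{-m/2}\,e^{\mathsf{Tr}(MP_W)}.
$$

**Step 2: the comparison law.** Writing $B^{1/2}V=WR$ shows that $\det(V^\top V)=\det(V^\top BV)\det(W^\top B^{-1}W)$. Hence
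$$
\bar\varphi\propto\det(V^\top V)^{-m/2}\cdot\det(W^\top B^{-1}W)^{m/2}\,e^{\mathsf{Tr}(MP_W)}. \tag{19}
$$
Under the prior, successive QR decompositions, starting from $V_{\ell-1}$, give $V=OR_1\cdots R_{\ell-1}$ with independent factors. The matrix $O$ is uniform orthonormal, and each $R_j^\top R_j$ is a standard Wishart matrix with $d$ degrees of freedom.

The first factor in (19) is $\prod_j\det(R_j^\top R_j)^{-m/2}$, and it lowers these degrees of freedom to $d-m$. The remaining factors depend only on $O$. So $\bar p$ is well defined, and by Section 2.1 we have $W\sim\nu_{d-m}$ under $\bar p$.

A $(d-m)\times k$ standard Gaussian matrix has smallest singular value at least $\sqrt{d-m}-\sqrt k-t$ with probability at least $1-e^{-t^2/2}$ ([7]). Taking $t=\sqrt d/2$, the event $\mathcal B=\{V^\top V\succeq I_k\}$ satisfies $\bar p(\mathcal B)\ge1-\ell e^{-d/8}$.

**Step 3: comparison.** We always have $0\preceq H\preceq P_W$ and $M\succeq0$, so $\varphi\le\bar\varphi$. On $\mathcal B$ we have $N\succeq(d^8/2)I_k$, and therefore $\|P_W-H\|_{\mathsf{op}}\le2d^{-8}$. Since $\mathsf{Tr}(M)\le md^4$, on $\mathcal B$
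$$
\varphi/\bar\varphi\ge\exp\big(-mkd^{-8}-2md^{-4}\big)\ge\tfrac12 .
$$
It follows that every event has posterior probability at most four times its $\bar p$-probability. Hence, with posterior probability at least $1-8e^{-m^4}$, both $\mathcal B$ and the first conclusion of Lemma 5 hold.

**Step 4: the three claims.** On this event, (7) gives (8). Part 1 then follows by the rounding argument of Section A.1.

For part 2, let $H_{11}$ be the upper left $m\times m$ block of $H$. The first $m$ columns of $\mathbb E[UV^\top X]$ form the matrix $Y_0\,\mathbb E[H_{11}]$. Suppose that we know this matrix with error at most $1$ in each entry. Since $\|Y_0^{-1}\|_{\mathsf{op}}\le2d^{-2}$, we can compute $\widehat H$ with $\|\widehat H-\mathbb E[H_{11}]\|_{\mathsf{op}}\le2md^{-2}$. By linearity of $T$, (9) and Step 3,
$$
|T(\widehat H)-\mathsf{opt}|\le\frac1{10}+m^{11}\big(2md^{-2}+2d^{-8}+16e^{-m^4}\big)<\frac12 .
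$$
Rounding $T(\widehat H)$ to the nearest integer gives $\mathsf{opt}$.

For part 3, let $Y_k$ be a best rank-$k$ approximation of $Y$. The matrix $\Theta=Y_kX^{-1}$ minimizes $\|Y-\Theta X\|_{\mathsf F}$ among matrices of rank at most $k$, and $\|\Theta\|_{\mathsf{op}}\le4d^{-2}$. In a balanced factorization of $\Theta$, the nonzero singular values of each layer are the $\ell$-th roots of those of $\Theta$. These weights minimize the loss term in (3), and their prior term is at most
$$
\frac{\ell k}{2}\big(4d^{-2}\big)^{2/\ell}\le\ell m^{-7}\le\log2 .
$$
The prior term is nonnegative everywhere, so these weights have density at least $\frac12\max p$. ∎
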